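# A Rank Argument for Consistency in the Two-way Node Popularity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Two-way Node Popularity Model describes directed and bipartite networks whose mean matrix has rank-one blocks. Jing, Li, Wang and Wang proved a non-asymptotic error bound for penalized least squares in this model, with sub-Gaussian edges and unknown numbers of communities. We give a short, self-contained proof of their theorem. A matrix made of $K\times L$ rank-one blocks has rank at most $KL$, wherever the blocks lie, and the penalty is already large enough to pay for this rank. One net argument for the whole noise matrix therefore suffices, with no blockwise analysis and no union bound over community assignments. Their misclassification bound follows in a few more lines, under a weaker separation condition.

**Keywords:** Bipartite network, Community detection, Low-rank matrix, Node popularity, Oracle inequality

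## 1 Introduction

Many networks, such as those recording trade or product ratings, have senders and receivers that cluster in different ways. Co-blockmodels (Rohe et al., 2016) describe this asymmetry, but they do not let a node be unusually popular in one community and unpopular in another.

For undirected networks, Sengupta and Chen (2018) introduced the Popularity Adjusted Block Model to allow such behavior. Noroozi et al. (2021) showed that its mean matrix consists of rank-one blocks, and analyzed a penalized least squares estimator. Jing et al. (2024) extended the model and the estimator to directed and bipartite networks with sub-Gaussian edges, under the name Two-way Node Popularity Model (TNPM). Karki et al. (2025) studied variational estimators for node popularity models.

The existing least squares analysis works one partition at a time. Noroozi et al. (2021) split the stochastic error into three terms, control the noise on the blocks, and take a union bound over all partitions. Jing et al. (2024, Remark 4) explain that following this route for sub-Gaussian edges would require a concentration inequality for Lipschitz functions, which they avoid by bounding operator norms directly. Their penalty charges for both the partitions and the blocks.

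We show that their theorem can be proved without looking at the partition. The contributions are these:

- We prove the estimation theorem of Jing et al. (2024, Theorem 2) with the same penalty and the same expressions for the constants. The failure probability improves from $3e^{-t}$ to $e^{-t}$. The only tools are the singular value decomposition, a volume bound for nets and Chernoff's inequality.
- We deduce their misclassification theorem from the same lemma, with a weaker hypothesis.
- As a supplement, we show that the proof of the lemma also permits a smaller penalty.

The ingredients come from earlier work. That popularity models have low rank was noted by Noroozi et al. (2021) and exploited by Koo et al. (2023). Absorbing the noise into a rank penalty is the method of Bunea et al. (2011) and Giraud (2011). Comparison with a best low-rank approximation of the mean appears in Giraud (2011) and, block by block, in Noroozi et al. (2021). Nets on the factors of a low-rank matrix are used by Candès and Plan (2011), and our version imitates the usual bound for the operator norm (Vershynin, 2018, Section 4.4). What we add is the observation that the TNPM penalty dominates a rank penalty, together with an elementary way to obtain the required deviation term.

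Section 2 recalls the model and Section 3 the estimator. Section 4 states the results, and Appendices A and B prove them. We follow the statements in the main text of the arXiv version of Jing et al. (2024). That text leaves its absolute constants to an appendix, which we have not consulted, so the numerical values below are our own.

## 2 Two-way Node Popularity Model

Write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

Let $A\in\mathbb R^{n\times m}$ be the adjacency matrix. Its rows form $K_*$ nonempty out-communities with labels $c^*\in[K_*]^n$, and its columns form $L_*$ nonempty in-communities with labels $z^*\in[L_*]^m$. We condition on these labels throughout. Under the TNPM, the mean $P_*=\mathbb EA$ has entries

$$
(P_*)_{ij}=\Lambda_{iz^*_j}\widetilde\Lambda_{jc^*_i},\qquad \Lambda\in\mathbb R^{n\times L_*},\quad \widetilde\Lambda\in\mathbb R^{m\times K_*}.
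$$

The entries of $\Xi=A-P_*$ are independent and satisfy $\mathbb Ee^{s\Xi_{ij}}\le e^{s^2\sigma_{ij}^2/2}$ for all real $s$. Put $\sigma=\max_{i,j}\sigma_{ij}>0$. By independence and Chernoff's inequality, every fixed matrix $E$ with $\|E\|_F\le1$ satisfies

$$
\mathbb P\big\{\langle\Xi,E\rangle>\sigma\sqrt{2x}\big\}\le e^{-x},\qquad x\ge0. \tag{1}
$$

For $c\in[K]^n$ and $z\in[L]^m$, let $X^{(k,l)}(c,z)$ be the submatrix of $X$ with rows $\{i:c_i=k\}$ and columns $\{j:z_j=l\}$. Let $\mathcal S(c,z)$ be the set of $n\times m$ matrices all of whose $KL$ blocks have rank at most one. Then $P_*\in\mathcal S(c^*,z^*)$. Each matrix is the sum of its blocks padded with zeros, so

$$
\operatorname{rank}T\le KL\qquad\text{for all }T\in\mathcal S(c,z). \tag{2}
$$

## 3 Methodology

Let $\Pi_1$ denote a best approximation of rank at most one. The estimator of Jing et al. (2024) is a global minimizer

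$$
(\widehat K,\widehat L,\hat c,\hat z)\in\arg\min_{K,L,c,z}\Big\{\sum_{k,l}\big\|A^{(k,l)}(c,z)-\Pi_1\{A^{(k,l)}(c,z)\}\big\|_F^2+Pen(n,m,K,L)\Big\}, \tag{3}
$$

where $K\in[n]$ and $L\in[m]$. The fitted matrix $\widehat P$ has blocks $\Pi_1\{A^{(k,l)}(\hat c,\hat z)\}$. As in their theorems, we study this minimizer and not the iterations used to approximate it.

Equivalently, $\widehat P$ minimizes $\|A-T\|_F^2+Pen(n,m,K,L)$ over all $K,L,c,z$ and $T\in\mathcal S(c,z)$. Put $D=\widehat P-P_*$. Comparing with $T=P_*$ and expanding the square gives

$$
\|D\|_F^2\le2\langle\Xi,D\rangle+Pen(n,m,K_*,L_*)-Pen(n,m,\widehat K,\widehat L). \tag{4}
$$

## 4 Consistency Results

We treat identifiability, estimation and clustering in turn. Theorem 2 is the main result, and its proof does not use Theorem 1.

The population loss of an assignment is

$$
\Delta(c,z)=\min_{T\in\mathcal S(c,z)}\|P_*-T\|_F^2=\|P_*\|_F^2-\sum_{k,l}\big\|P_*^{(k,l)}(c,z)\big\|_{op}^2, \tag{5}
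$$

where the second equality is the Eckart–Young theorem on each block.

### 4.1 Identifiability of Community Structure

Here $K=K_*$ and $L=L_*$ are known. The assumptions are those of Jing et al. (2024), with the community sizes in A2 made explicit.

*Assumption A1.* The entries of $\Lambda$ and $\widetilde\Lambda$ are positive.

*Assumption A2.* Each out-community has at least $L$ nodes, and any $L$ of its rows in $\Lambda$ are linearly independent. Each in-community has at least $K$ nodes, and any $K$ of its rows in $\widetilde\Lambda$ are linearly independent.

*Assumption A3.* Either $n\ge K^2L$ or $m\ge L^2K$.

**Theorem 1.** *Under A1–A3, the only minimizer of $\Delta$ over $[K]^n\times[L]^m$ is $(c^*,z^*)$, up to permutations of the labels.*

**Remark 1.** Some size requirement is needed, since otherwise A2 can hold vacuously. For example, when $m=L=1$, $K=2$ and $n=4$, every assignment has zero loss. We include Theorem 1 for completeness and claim no novelty for its proof.

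### 4.2 Consistency of Estimated Connection Probability Matrix

For a given $\tilde\sigma\ge\sigma$, the penalty of Jing et al. (2024) is

$$
Pen(n,m,K,L)=2\tilde\sigma^2\{(1+1/\alpha_2)F_1+F_2/\alpha_1\}, \tag{6}
$$

where

$$
\begin{aligned}
F_1&=C\{nL+mK+KL\log(2KL)+KL\,F_2\},\\
F_2&=n\log K+\log n+m\log L+\log m.
\end{aligned}
$$

**Theorem 2.** *Let $C\ge32$, and let $\alpha_1,\alpha_2>0$ satisfy $a:=\alpha_1+4\alpha_2<1$. Set*

$$
H_1=\frac1{1-\alpha_1-4\alpha_2},\qquad H_2=\frac{2C+2/\alpha_1+2C/\alpha_2}{1-\alpha_1-4\alpha_2}.
$$

*Under the TNPM, the estimator (3) with penalty (6) satisfies, for every $t\ge0$,*

$$
\mathbb P\Big\{\frac1{nm}\|\widehat P-P_*\|_F^2\le\frac{H_1}{nm}Pen(n,m,K_*,L_*)+\frac{H_2\sigma^2}{nm}t\Big\}\ge1-e^{-t}. \tag{7}
$$

*Moreover,*

$$
\frac1{nm}\mathbb E\|\widehat P-P_*\|_F^2\le\frac{H_1}{nm}Pen(n,m,K_*,L_*)+\frac{H_2\sigma^2}{nm}. \tag{8}
$$

**Remark 2.** The original theorem has $3e^{-t}$ in (7) and $3H_2$ in (8), so it follows from this one.

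**Remark 3.** The familiar inequality $\langle\Xi,D\rangle\le\|\Xi\|_{op}\sqrt{\operatorname{rank}D}\,\|D\|_F$, used by Bunea et al. (2011), would multiply $t$ by the rank. Giraud (2011) avoids this loss through Ky Fan norms and Gaussian concentration. Lemma 4 below avoids it by putting the net on matrices of the required rank.

### 4.3 Consistency of Community Detection

Again let $K=K_*$ and $L=L_*$ be known, so that (3) is minimized over $c$ and $z$ only. Let $\operatorname{Err}(c,c^*)$ be the proportion of misclassified rows, minimized over permutations of the labels, and define $\operatorname{Err}(z,z^*)$ likewise. For $\rho\in(0,1)$, put

$$
\Upsilon(\rho)=\big\{(c,z):\max\{\operatorname{Err}(c,c^*),\operatorname{Err}(z,z^*)\}\ge\rho\big\}.
$$

**Theorem 3.** *Under the TNPM, suppose that*

$$
\Delta(c,z)>1200\,\sigma^2KL(n+m)\qquad\text{for all }(c,z)\in\Upsilon(\rho). \tag{9}
$$

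*Then, with probability at least $1-e^{-(n+m)}$, both $\operatorname{Err}(\hat c,c^*)$ and $\operatorname{Err}(\hat z,z^*)$ are less than $\rho$.*

**Remark 4.** Theorem 3 of Jing et al. (2024) assumes A1–A3 and, for some $\alpha\in(0,1/2)$ and absolute constants $H_1',H_2'>0$,

$$
\begin{aligned}
&\|P_*\|_F^2-(1+\alpha)\max_{(c,z)\in\Upsilon(\rho)}\sum_{k,l}\|P_*^{(k,l)}(c,z)\|_{op}^2\\
&\quad\ge\sigma^2\big[H_1'\{nL+mK+KL\log(2KL)+KL(m+n)\}+H_2'KL(n\log K+m\log L)\big].
\end{aligned}
$$

By (5), this implies (9) whenever $H_1'\ge1200$, for any $\alpha\ge0$ and $H_2'\ge0$. Their theorem therefore follows from Theorem 3.

## Appendix A. Proofs of the Theorems

Theorems 2 and 3 rest on the following lemma, which is proved in Appendix B.1.

**Lemma 4.** *Let $r\ge1$ be an integer and let $t\ge0$. With probability at least $1-2^{-r}e^{-t}$, every $n\times m$ matrix $T$ of rank at most $r$ satisfies*

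$$
\langle\Xi,T-P_*\rangle\le5\sigma\sqrt{2\{5r(n+m)+t\}}\;\|T-P_*\|_F .
$$

### A.1 Proof of Theorem 1

Since $\Delta(c^*,z^*)=0$, any minimizer has $P_*\in\mathcal S(c,z)$. By symmetry we may assume $n\ge K^2L$. The pair $(c_i,c_i^*)$ takes at most $K^2$ values, so it is constant on some set $I$ of $L$ rows.

By A1, column $j$ of $P_*$ restricted to $I$ is a positive multiple of column $z_j^*$ of the matrix $(\Lambda_{il})_{i\in I,\,l\in[L]}$. This matrix is invertible by A2. If $z_j=z_{j'}$, the two restricted columns lie in one rank-one block and are proportional, which forces $z_j^*=z_{j'}^*$. Thus the partition $z$ refines $z^*$. It has at most $L$ classes, so the two partitions coincide.

Now choose $K$ columns in one in-community. The pair $(z_j,z_j^*)$ is constant on them. The same argument, with rows and columns exchanged, shows that the partitions $c$ and $c^*$ coincide. ∎

### A.2 Proof of Theorem 2

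The inequality $1+K\log K\ge K$ gives $nL+nKL\log K\ge nKL$, and likewise $mK+mKL\log L\ge mKL$. Hence $F_1\ge C\,KL(n+m)$. Since $C\ge32$ and $\alpha_2\le a/4$, it follows that

$$
Pen(n,m,K,L)\ge\frac{2\sigma^2F_1}{\alpha_2}\ge\frac{250\,\sigma^2}{a}KL(n+m). \tag{10}
$$

As $\sum_{r\ge1}2^{-r}=1$, the conclusion of Lemma 4 holds for all $r$ at once with probability at least $1-e^{-t}$. On this event, (2) allows us to take $T=\widehat P$ and $r=\widehat K\widehat L$. Using $2uv\le au^2+v^2/a$ and then (10), we obtain

$$
\begin{aligned}
2\langle\Xi,D\rangle&\le a\|D\|_F^2+\frac{50\sigma^2}{a}\{5\widehat K\widehat L(n+m)+t\}\\
&\le a\|D\|_F^2+Pen(n,m,\widehat K,\widehat L)+\frac{50\sigma^2t}{a}.
\end{aligned} \tag{11}
$$

Substituting into (4) gives

$$
(1-a)\|D\|_F^2\le Pen(n,m,K_*,L_*)+50\sigma^2t/a .
$$

Since $50/a\le2C/\alpha_2$, this proves (7). Integrating the tail bound over $t\ge0$ proves (8). ∎

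### A.3 Proof of Theorem 3

The two penalties in (4) now cancel, so $\|D\|_F^2\le2\langle\Xi,D\rangle$. Apply Lemma 4 with $r=KL$ and $t=n+m$. Because $\widehat P\in\mathcal S(\hat c,\hat z)$, with probability at least $1-e^{-(n+m)}$ we have

$$
\Delta(\hat c,\hat z)\le\|D\|_F^2\le200\,\sigma^2(5KL+1)(n+m)\le1200\,\sigma^2KL(n+m).
$$

By (9), $(\hat c,\hat z)\notin\Upsilon(\rho)$. ∎

## Appendix B. Technical Details

### B.1 Proof of Lemma 4

Let $B$ be the unit ball of a $d$-dimensional normed space, and let $N\subset B$ be a maximal set with pairwise distances greater than $1/4$. The balls of radius $1/8$ about its points are disjoint and lie in $\frac98B$, so $|N|\le9^d$. Every point of $B$ is within $1/4$ of $N$. Hence any linear functional $f$ satisfies $\sup_Bf\le\max_Nf+\frac14\sup_Bf$, that is,

$$
\sup_Bf\le\tfrac43\max_Nf. \tag{12}
$$

Choose such a net $\mathcal U$ for $\mathbb R^{n\times2r}$ with the operator norm, and such a net $\mathcal V$ for $\mathbb R^{2r\times m}$ with the Frobenius norm. Let $Q$ be a matrix of rank at most $r$ nearest to $P_*$ in Frobenius norm. Put $E_0=(Q-P_*)/\|Q-P_*\|_F$, with $E_0=0$ if $Q=P_*$. Define

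$$
\mathcal E=\{UV:U\in\mathcal U,\ V\in\mathcal V\}\cup\{E_0\},\qquad W=\max_{E\in\mathcal E}\langle\Xi,E\rangle .
$$

The set $\mathcal E$ is deterministic, lies in the Frobenius unit ball, and has at most $81^{r(n+m)}+1\le82^{r(n+m)}$ elements.

Applying (12) first in $U$ and then in $V$ shows that $\langle\Xi,UV\rangle\le\frac{16}9W$ whenever $\|U\|_{op}\le1$ and $\|V\|_F\le1$. In particular, $W\ge0$. By the singular value decomposition, any $G$ of rank at most $2r$ can be written as $\|G\|_F\,UV$ with such $U$ and $V$. Therefore $\langle\Xi,G\rangle\le2W\|G\|_F$.

Now let $T$ have rank at most $r$. Then $T-Q$ has rank at most $2r$. The choice of $Q$ gives $\|Q-P_*\|_F\le\|T-P_*\|_F$, and hence $\|T-Q\|_F\le2\|T-P_*\|_F$. Thus

$$
\langle\Xi,T-P_*\rangle\le2W\|T-Q\|_F+W\|Q-P_*\|_F\le5W\|T-P_*\|_F. \tag{13}
$$

Finally, take $x=5r(n+m)+t$ in (1). A union bound over $\mathcal E$ gives

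$$
\mathbb P\{W>\sigma\sqrt{2x}\}\le(82e^{-5})^{r(n+m)}e^{-t}\le2^{-r}e^{-t},
$$

since $n+m\ge2$ and $82e^{-5}<0.6$. ∎

### B.2 A Smaller Penalty

This subsection is not needed for Theorems 1–3. The rank bound (2) alone cannot reach penalties of the order obtained by Noroozi et al. (2021) for undirected binary networks. The same net reaches them if one is willing to enumerate the assignments.

**Proposition 5.** *With the constants of Theorem 2, the bounds (7) and (8) hold for any penalty satisfying*

$$
Pen(n,m,K,L)\ge\frac{50\sigma^2}{a}\{5(nL+mK)+n\log K+m\log L\}.
$$

*Proof.* Fix $(K,L,c,z)$, with class sizes $n_k$ and $m_l$. A difference $G$ of two members of $\mathcal S(c,z)$ has blocks of rank at most two. Its blocks can therefore be written as $\|G\|_F\,U_{kl}V_{kl}$, where $U_{kl}\in\mathbb R^{n_k\times2}$, $V_{kl}\in\mathbb R^{2\times m_l}$ and

$$
\max_{k,l}\|U_{kl}\|_{op}\le1,\qquad\sum_{k,l}\|V_{kl}\|_F^2\le1 .
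$$

These conditions define unit balls of dimensions $2nL$ and $2mK$. The blockwise product is bilinear and maps them into the Frobenius unit ball.

Construct $\mathcal E$ and $W$ as in Appendix B.1, using nets of these two balls and a point $Q$ of $\mathcal S(c,z)$ nearest to $P_*$. Then $|\mathcal E|\le82^{nL+mK}$, and (13) holds for all $T\in\mathcal S(c,z)$.

Take $x=5(nL+mK)+n\log K+m\log L+t$ in (1). There are $K^nL^m$ assignments for each $(K,L)$. The probability that $W>\sigma\sqrt{2x}$ for some $(K,L,c,z)$ is therefore at most

$$
\sum_{K\le n,\ L\le m}0.6^{\,nL+mK}e^{-t}\le(n\,0.6^n)(m\,0.6^m)e^{-t}\le e^{-t}.
$$

Outside this event, (13) and $2uv\le au^2+v^2/a$ give the final bound in (11). The proof ends as in Appendix A.2. ∎
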